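# A Short Convergence Proof For the Single-Rate Stochastic Control Model of Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many distributed learning algorithms can be described as feedback systems with a consensus controller and a local controller. The main theorem of Zhang, Hong, Dhople and Elia (2022) concerns smooth, lower bounded losses and controllers sampled at the same rate. It turns a descent property of the deterministic system into a bound on the expected stationarity gap under bounded noise and bias. This work gives a short proof in which one three-line estimate covers both biased and unbiased controllers. We evaluate the energy at the iterate with its latest bias removed, and pay for that bias with the descent of the following step. With noise constants taken for the whole network, as in the original proof, we obtain the stated bound for biased controllers and for unbiased controllers with additive local noise. For unbiased controllers with multiplicative local noise, we show that the printed bound is false, and we prove it with a correction for the size of the local gradients.

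## 1. Introduction

Feedback control offers a common language for decentralized and federated optimization. In the framework of Zhang et al. (2022), one loop drives the agents toward agreement and a second loop performs local optimization. Sampled gradients, random links, clipping and privacy noise all appear as perturbations of these loops. Theorem 1 of that paper bounds the effect of the perturbations when both loops run at the same rate, provided that the unperturbed system decreases a certain energy.

### 1.1. Analysis Considerations and Challenges

A proof has to account for two effects.

**Noise.** A centered perturbation has no first-order effect on the expected energy, so its cost is controlled by its variance.

**Bias.** A perturbation with nonzero mean produces an inner product with the gradient of the energy. The descent property controls this gradient at the states that the system visits. The natural expansion point, however, is the result of a deterministic step, which the stochastic system need not visit.

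The original proof handles the bias by moving the gradient from that point back to the current state. This takes an estimate on the length of the deterministic step, a bound on the individual local gradients, and Young's inequality with three parameters. We therefore ask whether the expansion can be made at a visited state from the start.

Analyses of biased stochastic approximation (Karimi et al., 2019; Ajalloeian & Stich, 2020) do expand at the current iterate, but they assume that the mean update is suitably aligned with a gradient. Here the hypothesis is descent over a finite step. We know of no earlier proof of the theorem besides the original one. Appendix A describes related work and the ideas we borrow.

### 1.2. Contributions of this work

**1) One Estimate for Both Cases.** We split each update into the deterministic step, the noise and the bias, in that order. The bias segment then *ends* at a visited state, and we expand there. Neither the transfer of gradients nor the step-length estimate is needed.

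**2) Fewer Assumptions.** We use neither graph connectivity nor Lipschitz continuity of the local controller, beyond what the assumed descent property already encodes. In the biased case we also drop the assumption that relates the local signal to the local gradients.

**3) A Precise Statement.** One example shows that the printed theorem needs two repairs. Its local variance constant must refer to the whole network. Its unbiased case needs an extra term when the local noise is multiplicative. Our statement includes both repairs, and gives the printed unbiased-case constants whenever the gradient inequality used in the original proof holds.

## 2. Preliminaries

There are $N$ agents, and agent $i$ holds a loss $f_i$ and a variable $x_i\in\mathbb R^{d_x}$. The agents seek a common stationary point of $f:=\frac1N\sum_i f_i$. We write $\mathbf x=[x_1;\dots;x_N]$ and $\bar{\mathbf x}=\frac1N\sum_i x_i$, so that $\nabla f(\bar{\mathbf x})=\frac1N\sum_i\nabla f_i(\bar{\mathbf x})$. The orthogonal projection $P:=I-\frac1N\mathbb 1\mathbb 1^T$ acts blockwise on stacked vectors. The symbol $\mathbb E_r$ denotes expectation given the history before the control signals of step $r$ are drawn.

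We keep the assumption labels of Zhang et al. (2022) and list only the parts that we use.

**A 2 (Lipschitz gradient)** *Each $\nabla f_i$ is $L_f$-Lipschitz.*

**A 3 (Lower bound)** *The number $f^\star:=\inf_{\mathbf x}\frac1N\sum_i f_i(x_i)$ is finite.*

## 3. System Description

In this section, we recall the model with equal sampling rates, which is Case I of Zhang et al. (2022).

### 3.1. Deterministic System

The state is $[\mathbf x;\mathbf v;\mathbf z]$, where $\mathbf v$ and $\mathbf z$ stack auxiliary variables, and $\mathbf y:=[\mathbf x;\mathbf v]$. The state at step $r$ determines a consensus signal $u_g^r$ and a stacked local signal $u_\ell^r$. A subscript $y$ selects the block acting on $\mathbf y$. With deterministic stepsizes $\eta_\ell^r,\eta_g^r>0$, which include the sampling interval, one deterministic step takes $\mathbf y^r$ to

$$\hat{\mathbf y}^{r+1}:=\mathbf y^r-\eta_\ell^r u_{\ell,y}^r-\eta_g^r u_g^r. \tag{1}$$

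**PD 1 (Size of the consensus signal)** $\|u_g^r\|\le\|P\mathbf y^r\|$.

**PD 3 (Size of the local signal)** $\|u_\ell^r\|^2\le C_u\sum_i\|\nabla f_i(x_i^r)\|^2$.

### 3.2. System Stochasticity

The stochastic system starts from a fixed state and uses random signals $\tilde u_\ell^r,\tilde u_g^r$:

$$\mathbf y^{r+1}=\mathbf y^r-\eta_\ell^r\tilde u_{\ell,y}^r-\eta_g^r\tilde u_g^r,\qquad \mathbf z^{r+1}=\mathbf z^r-\eta_\ell^r\tilde u_{\ell,z}^r. \tag{2}$$

From now on, $\mathbf y^r$ is the iterate of (2), and $m^r:=\mathbb E_r\tilde u_\ell^r$.

**PS 1 (Expected signals)** *We have $\mathbb E_r\tilde u_g^r=u_g^r$. In addition, either* **(A)** *$m^r=u_\ell^r$ for all $r$, or* **(B)** *for some $C_2>0$ and all $r$,*

$$\langle m^r,u_\ell^r\rangle\ge C_2\|u_\ell^r\|^2-\sigma_G^2,\qquad \|m^r\|^2\le C_1 .$$

**PS 2 (Bounded variance)** *For nonnegative constants $B_\ell,B_g,\sigma_\ell,\sigma_g$,*

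$$\mathbb E_r\|\tilde u_\ell^r-m^r\|^2\le B_\ell\|m^r\|^2+\sigma_\ell^2,\qquad \mathbb E_r\|\tilde u_g^r-u_g^r\|^2\le B_g\|u_g^r\|^2+\sigma_g^2 .$$

**PS 3 (Uncorrelated loops)** *Given the history, $\tilde u_\ell^r$ and $\tilde u_g^r$ have zero cross-covariance.*

Zhang et al. (2022) use two conventions for the local signal, and our proof covers both.

- Their proof applies PS1 and PS2 to the stacked $y$-block. For this convention, let $u_\ell$ and $\tilde u_\ell$ in the assumptions denote that block, and take $C_u=C_x^2+C_v^2$ in their notation.
- Their assumptions are displayed for the full signal of each agent. Summing over agents gives ours with $C_u=C_x^2+C_v^2+C_z^2$, and with $\sigma_\ell^2$, $\sigma_G^2$ and $C_1$ multiplied by $N$.

## 4. Convergence Analysis

In this section, we state the one-step estimate and the theorem. Define the energy, the stationarity gap and a smoothness constant by

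$$\mathcal E(\mathbf y):=f(\bar{\mathbf x})-f^\star+\|P\mathbf y\|^2\ge0,\qquad \mathcal G(\mathbf y):=\|\nabla f(\bar{\mathbf x})\|^2+\|P\mathbf y\|^2,\qquad \kappa:=1+\frac{L_f}{2N}.$$

**PD 4 (Deterministic descent)** *There are constants $\gamma_1^r,\gamma_2^r>0$ such that*

$$\mathcal E(\hat{\mathbf y}^{r+1})\le\mathcal E(\mathbf y^r)-D^r,\qquad D^r:=\gamma_1^r\|\nabla f(\bar{\mathbf x}^r)\|^2+\gamma_2^r\|P\mathbf y^r\|^2 .$$

This is the original descent assumption for one step started at the current state. It is the form in which Zhang et al. (2022) apply it to "term I" of their equation (12).

Define the noise $w$, the bias $b$ and an auxiliary point $\mathbf p$ by

$$w^{r+1}:=\eta_\ell^r(m^r-\tilde u_\ell^r)_y+\eta_g^r(u_g^r-\tilde u_g^r),\qquad b^{r+1}:=\eta_\ell^r(u_\ell^r-m^r)_y,\qquad \mathbf p^r:=\mathbf y^r-b^r,$$

with $b^0:=0$. By (1), (2) and PS1,

$$\mathbf p^0=\mathbf y^0,\qquad \mathbf p^{r+1}=\hat{\mathbf y}^{r+1}+w^{r+1},\qquad \mathbb E_r w^{r+1}=0. \tag{3}$$

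**Lemma 1** *Under A2, A3, PD4, PS1 and PS2,*

$$\mathbb E_r\,\mathcal E(\mathbf p^{r+1})\le\mathcal E(\mathbf p^r)-D^r+\kappa\,\mathbb E_r\|w^{r+1}\|^2+2\sqrt{\mathcal G(\mathbf y^r)}\,\|b^r\|+\kappa\|b^r\|^2. \tag{4}$$

Summing this estimate gives the theorem. As in the original statement, let

$$C_{13}(t):=\kappa\sum_{r<t}(\eta_g^r)^2,\qquad C_{14}(t):=\kappa\sum_{r<t}(\eta_\ell^r)^2 .$$

**Theorem 1** *Assume A2, A3, PD1, PD4 and PS1–PS3, and define coefficients as follows.*

**(A)** *Under PS1(A), assume also PD3. Let $M,\zeta_r\ge0$ be any numbers such that*

$$\mathbb E\sum_i\|\nabla f_i(x_i^r)\|^2\le M\,\mathbb E\big[\|\nabla f(\bar{\mathbf x}^r)\|^2+L_f^2\|P\mathbf y^r\|^2\big]+\zeta_r. \tag{5}$$

*Such numbers always exist. With $a_r:=\kappa B_\ell C_u(\eta_\ell^r)^2$, set*

$$C_{11}^r:=Ma_r,\qquad C_{12}^r:=L_f^2C_{11}^r+\kappa B_g(\eta_g^r)^2,$$

$$C_3(t):=C_{13}(t)\sigma_g^2+C_{14}(t)\sigma_\ell^2+\sum_{r<t}a_r\zeta_r .$$

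**(B)** *Under PS1(B), choose any numbers $\beta_r>0$. With $c:=\min\{C_2,1\}$ and $S(t):=\sum_{r<t}(\kappa+1/\beta_{r+1})(\eta_\ell^r)^2$, set*

$$C_{11}^r:=\beta_r,\qquad C_{12}^r:=\beta_r+\kappa B_g(\eta_g^r)^2,$$

$$C_{15}(t):=B_\ell C_{14}(t)+S(t)/c^2,\qquad C_{16}(t):=2S(t)/c,$$

$$C_3(t):=C_{13}(t)\sigma_g^2+C_{14}(t)\sigma_\ell^2+C_{15}(t)C_1+C_{16}(t)\sigma_G^2 .$$

*In either case, suppose that $\gamma'(r):=\min\{\gamma_1^r-C_{11}^r,\ \gamma_2^r-C_{12}^r\}>0$ for $0\le r<t$. Draw $r_1\in\{0,\dots,t-1\}$ independently of the system, with probabilities proportional to $\gamma'(r)$. Then*

$$\mathbb E\big[\|\nabla f(\bar{\mathbf x}^{r_1})\|^2+\|P\mathbf y^{r_1}\|^2\big]\le\frac{\mathcal E(\mathbf y^0)+C_3(t)}{\sum_{r<t}\gamma'(r)}. \tag{6}$$

Both results are proved in Appendix B. The law of $r_1$ is implicit in the original statement. The rest of the theorem compares with that statement as follows.

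1) Part (B) is the original assertion for biased controllers. That assertion leaves the coefficients $C_{11}^r,C_{12}^r,C_{15},C_{16}$ unspecified, and we supply explicit values. They differ from the expressions in the original appendix, which rely on the gradient inequality discussed in 3). The free parameter $\beta_r$ replaces the three Young parameters used there, and it can be arbitrarily small.

2) If $B_\ell=0$, then $a_r=0$, and part (A) has exactly the printed constants for every $B_g$.

3) If $B_\ell>0$, the printed constants are those of part (A) with $M=1$ and $\zeta_r=0$. The original proof uses (5) with these values in step (iv) of its Appendix B.1.1, and its equation (13) asserts (5) with $M=2$ and $\zeta_r=0$. Neither follows from the assumptions. What A2 gives is

$$\sum_i\|\nabla f_i(x_i)\|^2\le2\sum_i\|\nabla f_i(\bar{\mathbf x})\|^2+2L_f^2\|P\mathbf y\|^2. \tag{7}$$

Hence a choice that is always valid is

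$$M=2N,\qquad \zeta_r=2\,\mathbb E\sum_i\|\nabla f_i(\bar{\mathbf x}^r)-\nabla f(\bar{\mathbf x}^r)\|^2 .$$

4) The original equation (13) becomes correct if $\|\nabla f(\bar{\mathbf x})\|^2$ is reinterpreted as the larger quantity $\sum_i\|\nabla f_i(\bar{\mathbf x})\|^2$. If this is done in $\mathcal G$, PD4, (5) and (6), our proof applies unchanged. Then (7) gives $M=2$ and $\zeta_r=0$, in agreement with that equation.

## 5. Scope of the Theorem: A Case Study

In this section, we show that the extra term in part (A) and the network-wide meaning of $\sigma_\ell^2$ cannot be dropped. The proof of Theorem 1 does not depend on this section.

**Proposition 1** *For each even $N\ge4$ and $0<\eta\le\frac12$, there is an unbiased system satisfying all assumptions of Zhang et al. (2022), with*

$$L_f=1,\qquad \mathcal E(\mathbf y^0)=1,\qquad \eta_\ell^r=\eta,\qquad \gamma_1^r=\gamma_2^r=\tfrac12,\qquad B_g=\sigma_g=0,$$

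*such that $\mathbb E\,\mathcal G(\mathbf y^r)=(N-1)\eta^2$ for all $r\ge1$. Each agent satisfies the variance bound both with $(B_\ell,\sigma_\ell)=(1,0)$ and with $(B_\ell,\sigma_\ell)=(0,1)$.*

The construction is in Appendix C. For this system $\gamma'(r)$ is constant, so the left side of (6) tends to $(N-1)\eta^2$ as $t\to\infty$.

- **Multiplicative noise.** Take $(B_\ell,\sigma_\ell)=(1,0)$, which is valid in both conventions of Section 3.2. Fix any $M$, and take $\eta$ small enough that $\gamma'>0$. Without the terms $a_r\zeta_r$, the right side of (6) would be $1/(t\gamma')\to0$. So the printed bound is false, and enlarging $M$ does not repair it.
- **Additive noise.** Take $B_\ell=0$ and insert the per-agent value $\sigma_\ell^2=1$ without the factor $N$. The right side of (6) would tend to $(2+1/N)\eta^2$, which is less than $(N-1)\eta^2$.

Both failures are strict in the limit, so they persist if the zero constants are replaced by small positive ones.

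## 6. Conclusion

We have derived the single-rate convergence theorem of Zhang et al. (2022), with two necessary repairs, from one telescoping estimate. Expanding the energy at the endpoint of the bias puts its gradient at a state where the deterministic descent property already controls it.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Karimi, B., Miasojedow, B., Moulines, E., and Wai, H.-T. Non-asymptotic analysis of biased stochastic approximation scheme. In *Conference on Learning Theory*, 2019. arXiv:1902.00629.

Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. A unified theory of decentralized SGD with changing topology and local updates. In *International Conference on Machine Learning*, pp. 5381–5393, 2020.

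Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *arXiv:1507.06970*, 2015.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *arXiv:1909.05350*, 2019.

Zhang, X., Hong, M., Dhople, S., and Elia, N. A stochastic multi-rate control framework for modeling distributed optimization algorithms. In *International Conference on Machine Learning*, PMLR 162, pp. 26206–26222, 2022. Cited as Zhang et al. (2022).

Zhang, X., Hong, M., and Elia, N. Understanding a class of decentralized and federated optimization algorithms: A multi-rate feedback control perspective. *arXiv:2204.12663*, 2022.

## A. Additional Discussions

The model, the energy and the form of the bound are due to Zhang et al. (2022). The deterministic framework is developed by Zhang, Hong & Elia (2022). When the bias is zero, our argument is a condensed form of the original one. The main saving is in the biased case, which no longer needs its own energy analysis.

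Telescoping a smooth function and returning a random iterate follows Ghadimi & Lan (2013). The separation of noise from bias, and the absorption of the bias into the descent, are standard in the analysis of biased methods (Karimi et al., 2019; Ajalloeian & Stich, 2020). Inequalities like (5) are familiar as gradient dissimilarity conditions (Koloskova et al., 2020).

The point $\mathbf p^r$ is a virtual iterate in the spirit of Mania et al. (2015) and Stich & Karimireddy (2019). Their virtual sequences undo the effect of asynchrony, delay or compression. Ours removes only the most recent bias, so that PD4 can be applied at the true state without examining the deterministic step.

## B. Detailed Discussions for Section 4

We first record two properties of the energy. For all $\mathbf y$ and $d$,

$$\big|\mathcal E(\mathbf y+d)-\mathcal E(\mathbf y)-\langle\nabla\mathcal E(\mathbf y),d\rangle\big|\le\kappa\|d\|^2,\qquad \|\nabla\mathcal E(\mathbf y)\|^2\le4\,\mathcal G(\mathbf y). \tag{8}$$

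For the first, A2 bounds the Taylor remainder of $f(\bar{\mathbf x})$ in absolute value by $\frac{L_f}2\|\bar d_x\|^2\le\frac{L_f}{2N}\|d\|^2$, where $\bar d_x$ is the average of the $x$-blocks of $d$. The remainder of $\|P\mathbf y\|^2$ is $\|Pd\|^2\le\|d\|^2$. For the second, the gradients of these two terms lie in the kernel and the range of $P$, respectively. Hence $\|\nabla\mathcal E(\mathbf y)\|^2=\frac1N\|\nabla f(\bar{\mathbf x})\|^2+4\|P\mathbf y\|^2$.

### B.1. Proof of Lemma 1

We have

$$\begin{aligned}
\mathbb E_r\,\mathcal E(\mathbf p^{r+1})&\overset{(i)}\le\mathcal E(\hat{\mathbf y}^{r+1})+\kappa\,\mathbb E_r\|w^{r+1}\|^2,\\
\mathcal E(\hat{\mathbf y}^{r+1})&\overset{(ii)}\le\mathcal E(\mathbf y^r)-D^r,\\
\mathcal E(\mathbf y^r)&\overset{(iii)}\le\mathcal E(\mathbf p^r)+\langle\nabla\mathcal E(\mathbf y^r),b^r\rangle+\kappa\|b^r\|^2 .
\end{aligned}$$

Here $(i)$ is (8) at $\hat{\mathbf y}^{r+1}$ with $d=w^{r+1}$, whose linear term has conditional mean zero by (3). Step $(ii)$ is PD4. Step $(iii)$ is the lower Taylor bound in (8) at $\mathbf y^r$ with $d=-b^r$. Add the three lines and use $\|\nabla\mathcal E\|\le2\sqrt{\mathcal G}$. ∎

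### B.2. Proof of Theorem 1

By PS3, PS2 and PD1,

$$\mathbb E_r\|w^{r+1}\|^2\le(\eta_\ell^r)^2\big(B_\ell\|m^r\|^2+\sigma_\ell^2\big)+(\eta_g^r)^2\big(B_g\|P\mathbf y^r\|^2+\sigma_g^2\big). \tag{9}$$

It remains to bound $m^r$ and $b^r$.

**(A)** Here $b^r=0$ and $m^r=u_\ell^r$. By PD3 and (5),

$$\kappa(\eta_\ell^r)^2B_\ell\,\mathbb E\|m^r\|^2\le Ma_r\,\mathbb E\big[\|\nabla f(\bar{\mathbf x}^r)\|^2+L_f^2\|P\mathbf y^r\|^2\big]+a_r\zeta_r .$$

**(B)** Write $u=u_\ell^r$ and $m=m^r$, so that $\|m\|^2\le C_1$. The vector $c(u-m)=(1-c)(cu)+c(cu-m)$ is a convex combination of $cu$ and $cu-m$. Therefore PS1(B) gives

$$c^2\|u-m\|^2\le\|cu\|^2+\|cu-m\|^2=\|m\|^2+2c\big(c\|u\|^2-\langle m,u\rangle\big)\le C_1+2c\,\sigma_G^2 .$$

Thus $\|b^{r+1}\|^2\le(\eta_\ell^r)^2(C_1/c^2+2\sigma_G^2/c)$. By Young's inequality, the last two terms of (4) total at most $\beta_r\mathcal G(\mathbf y^r)+(\kappa+1/\beta_r)\|b^r\|^2$.

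In both cases $b^r$ is bounded, and $\|m^r\|$ grows at most linearly in $\|\mathbf y^r\|$. By (9) and induction, $\mathbf y^r$ and $\mathbf p^r$ are square integrable. Hence all expectations used here, including those in (5), are finite.

Take expectations in (4), insert these bounds, and sum over $r<t$. Since $\mathbf p^0=\mathbf y^0$ and $b^0=0$,

$$0\le\mathbb E\,\mathcal E(\mathbf p^t)\le\mathcal E(\mathbf y^0)+C_3(t)-\sum_{r<t}\mathbb E\Big[(\gamma_1^r-C_{11}^r)\|\nabla f(\bar{\mathbf x}^r)\|^2+(\gamma_2^r-C_{12}^r)\|P\mathbf y^r\|^2\Big].$$

The last sum is at least $\sum_{r<t}\gamma'(r)\,\mathbb E\,\mathcal G(\mathbf y^r)=\big(\sum_{r<t}\gamma'(r)\big)\,\mathbb E\,\mathcal G(\mathbf y^{r_1})$, which proves (6). ∎

## C. Details of the Case Study

We prove Proposition 1. Use scalar local variables, the complete graph, and

$$f_i(x)=1+(-1)^i\sin x .$$

Then $L_f=1$, $f^\star=0$ and $f\equiv1$. So $\mathcal E(\mathbf y)=1+\|P\mathbf y\|^2$ and $\mathcal G(\mathbf y)=\|P\mathbf y\|^2$.

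Take $u_g=P\mathbf y$ and $\eta_g^r=1$. Let the local signal of agent $i$ be $[0;\cos x_i;0]$ in the coordinates $[x_i;v_i;z_i]$. This signal is $1$-Lipschitz and has norm $|f_i'(x_i)|$. Hence the original A1–A3 and PD1–PD3 hold.

From any state, a deterministic step gives $P\hat{\mathbf x}=0$ and $P\hat{\mathbf v}=-\eta P\cos\mathbf x$, with the cosine taken entrywise. It follows that

$$\|P\hat{\mathbf y}\|^2\le\eta^2\sum_i(\cos x_i-\cos\bar{\mathbf x})^2\le\eta^2\|P\mathbf y\|^2\le\tfrac12\|P\mathbf y\|^2 .$$

Thus PD4 holds at every state with $\gamma_1^r=\gamma_2^r=\frac12$, and so does its original summed form.

Leave the consensus signal deterministic. Multiply the local signal of agent $i$ at step $r$ by $1+\xi_i^r$, where the $\xi_i^r$ are independent uniform signs. Then PS1(A) and PS3 hold. The variance for agent $i$ is $\cos^2x_i$, which equals the squared norm of its mean signal and is at most $1$. This gives both variance bounds.

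Start from the zero state. For all $r\ge1$ we have $\mathbf x^r=0$ and $P\mathbf v^r=-\eta P\xi^{r-1}$. Therefore $\mathbb E\,\mathcal G(\mathbf y^r)=\eta^2\operatorname{tr}P=(N-1)\eta^2$. ∎
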